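# A Short Proof of Logarithmic Hardness for Data Gathering Trees in Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Levin, Segal and Shpungin showed that, unless P = NP, the minimum makespan of a data gathering tree in a directed network with one message per node cannot be approximated in polynomial time within a factor better than (log n)/3. We give a short proof of this theorem, with n the number of nodes and the logarithm to base 2. A half-grid replaces the binary tree of the earlier reductions, and a sum over its rows replaces the induction. The only result quoted in the proof is the NP-completeness of the directed two disjoint paths problem. Under the same assumption P ≠ NP, the method also rules out ratio (1−ε) ln n for this problem, and every ratio below 1 + 1/2 + … + 1/k for the congestion of directed confluent flows with k sinks.**

## I. Introduction

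In a wireless network that gathers data without aggregation, each node forwards every message of its descendants toward a base station. The neighbors of the base station carry the heaviest traffic, and a good tree divides this traffic evenly among them. Levin, Segal and Shpungin [1, Theorem 1] proved that this goal is hard to approximate within a logarithmic factor. Our purpose is to simplify their proof and the proof of Chen et al. [2] on which it is modeled.

The remainder of this section fixes the model and compares our argument with earlier ones. Section II contains the entire proof. Section III derives two sharper bounds, which that proof does not need.

### A. Definition of terms and network model

- A *network* is a directed graph with n nodes and a root r that every node can reach.
- A *data gathering tree* is a spanning tree whose edges are all directed toward r.
- The *route* of a node is its path to r in the tree.
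- A *branch* is the node set of the subtree of a child of r. The branches partition the nodes other than r, and a route stays in one branch until it reaches r.
- We write log for log₂, and H_k = 1 + 1/2 + … + 1/k > ln k.

In the scheduling model of [1], with one message per node, the cost of a node other than r is the size of its subtree. The largest cost occurs at a child of r, so the problem reads as follows.

**[1-minDGS]**
**Input:** A network with root r.
**Output:** A data gathering tree.
**Objective:** Minimize the size of the largest branch. The optimum is denoted by OPT.

### B. Our contribution

The idea is to lay out k wires of about M nodes each, so that wire i crosses the i−1 earlier wires and is cut by them into i equal pieces. Each crossing is a copy of a disjoint paths instance. If the paths exist, every wire carries only its own load. If they do not, the route that starts on the first wire collects a piece of every wire, for a total of M·H_k.

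The earlier proofs grow a binary tree of copies and carry a load bound down it level by level. In [1] this is an induction whose step has three cases. The half-grid needs no recursion, because every row separates the first wire from the root and can be charged on its own. A single count bounds both the optimum on yes-instances and the size of the network. The argument of [2] is already short and starts from the same NP-complete problem, so the gain over it lies in this flat layout, which also gives a better constant.

Our bound is stated in the number of nodes of the network. In the proof in [1], n is a parameter of the construction, and the network has order n² log n nodes.

### C. Previous work

The closest work is by Chen et al. [2], who study confluent flows with k sinks and arbitrary node demands. They give a (1 + ln k)-approximation and use the binary tree to prove hardness within (log k)/2. They also exhibit a gap of H_k between splittable and confluent flows, and the idea of a route that gains 1/i in layer i is taken from that example. Levin et al. [1] adapt the tree to unit demands by attaching extra nodes, as we do.

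Putting disjoint paths instances at the crossings of a half-grid is due to Guruswami et al. [4]. Shepherd and Vetta [5] and Golin et al. [6] use half-grids with capacities 1/i for other confluent flow objectives; see also Naves et al. [7]. Their reductions rely on unequal capacities, which 1-minDGS does not have. Our change is to spread a load evenly between the crossings of each row, so that no capacities are needed.

## II. Scheduling model

We reduce from the following problem, which Fortune, Hopcroft and Wyllie [3] proved NP-complete.

**Two disjoint paths problem:**
**Instance:** A directed graph G with four distinct nodes s₁, t₁, s₂, t₂.
**Question:** Are there node-disjoint directed paths from s₁ to t₁ and from s₂ to t₂?

We may assume that every node of G reaches t₁ or t₂. Any other node is useless and can be deleted, and if s₁ or s₂ is deleted the answer is no. Let g be the number of nodes of G.

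### A. The half-grid

Let k and M be positive integers. Take a root r, a *hub* h_{i,j} for each 1 ≤ j ≤ i ≤ k, and a copy G_{i,j} of G for each 1 ≤ j < i ≤ k. Join them as follows (Figure 1).

- **Row i** is the chain h_{i,1} → G_{i,1} → h_{i,2} → … → G_{i,i−1} → h_{i,i}. Its edges enter each copy at s₂ and leave it at t₂.
- **Column j** is the chain h_{j,j} → G_{j+1,j} → … → G_{k,j} → r. Its edges enter each copy at s₁ and leave it at t₁.
- Each hub of row i receives an edge from each of ⌈M/i⌉ − 1 new leaves, which count as part of row i. A branch containing the hub therefore contains this whole *star* of ⌈M/i⌉ nodes.

```
row 1         h11
               ↓
row 2   h21 → G21 ──────→ h22
               ↓           ↓
row 3   h31 → G31 → h32 → G32 → h33
               ↓           ↓     ↓
               r           r     r
```

*Figure 1: The network for k = 3, with the leaves omitted.*

Every node reaches r. Let the *wire* W_j consist of the nodes of row j and column j, other than r. It is made of j stars and k−1 copies of G, so

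$$|W_j| < U := M + k(g+1). \tag{1}$$

The k wires cover all nodes except r, so n ≤ kU.

### B. Inapproximability of 1-minDGS

*Lemma 1:* If G has the two disjoint paths, then OPT < U.

*Proof:* Every node of G reaches t₁ or t₂. We can therefore attach the remaining nodes one at a time and extend the two paths to a spanning forest of two trees, directed toward t₁ and t₂. Use this forest in every copy, together with all edges outside the copies.

A route that enters a copy along a row leaves it along that row, and the same holds for columns. Thus we have a data gathering tree in which the branch at the foot of column j lies in W_j. Apply (1). ■

*Lemma 2:* If G does not have the two disjoint paths, then OPT ≥ M·H_k.

*Proof:* In any data gathering tree the following holds.

> (∗) A branch B that contains the node s₁ of a copy contains one of the two hubs beside that copy.

Suppose that B contains neither. The route of s₁ avoids the right hub, so it leaves the copy at t₁. The route of the left hub enters the copy at s₂ and avoids B, which contains t₁, so it leaves the copy at t₂. Inside the copy these routes are two disjoint paths, a contradiction.

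Now let B be the branch of h_{1,1}. To reach r, the route of h_{1,1} must enter every row i ≥ 2, and a row can be entered only at the node s₁ of a copy. By (∗), B contains a star from every row. Hence |B| ≥ M + M/2 + … + M/k. ■

*Theorem 1:* Unless P = NP, no polynomial-time algorithm for 1-minDGS on directed networks with n nodes has approximation ratio (log n)/3 or better.

*Proof:* Put c = 100(g+1), k = c²⁰ and M = 0.99ck. The network can be built in polynomial time. We have U = ck and n ≤ ck² = k^{2.05}. Since 3 ln 2 > 2.079,

$$\frac{\log n}{3}\le\frac{2.05}{3\ln 2}\,\ln k<0.99\,H_k .$$

If the two paths exist, then by Lemma 1 such an algorithm returns a tree of cost less than 0.99·H_k·U = M·H_k. If they do not exist, then by Lemma 2 every tree costs at least M·H_k. The algorithm would thus decide the two disjoint paths problem. ■

## III. Sharper bounds

We are not aware of either bound below in the literature. The first is within an additive 1 of the approximation ratio of [2], and the second matches its leading term.

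### A. Confluent flows

The input here is a directed graph with k sinks and nonnegative node demands. Each node other than a sink selects at most one outgoing edge, so that every positive demand arrives at a sink. The *congestion* is the largest total demand arriving at one sink.

*Corollary 1:* Fix k ≥ 2. Unless P = NP, minimum congestion with k sinks cannot be approximated in polynomial time within any ratio less than H_k.

*Proof:* In the half-grid, delete the leaves and replace r by a separate sink at the foot of each column. Give each hub of row i demand 1/i, and give all other nodes demand 0. If the two paths exist, the routing of Lemma 1 has congestion 1. Otherwise the proof of Lemma 2, which uses only the routes of hubs, shows that the sink reached by h_{1,1} receives at least H_k. ■

### B. The leading constant for 1-minDGS

The half-grid has about k²/2 copies. Using rows of bounded length removes this loss.

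*Theorem 2:* Fix 0 < ε < 1. Unless P = NP, no polynomial-time algorithm for 1-minDGS on directed networks with n nodes has approximation ratio (1−ε) ln n.

*Proof:* Fix an integer q with q²/((q+1)(q+2)) > 1−ε, and put

$$\lambda = 1+1/q,\qquad k=g^q,\qquad D=1+q\lceil\log k\rceil,\qquad M=(q+D)g .$$

Take k rows, each a chain of q+1 hubs and q copies as before, with M nodes in every star. Number the copies of row i by q(i−1)+1, …, qi. The *exits* of row i are its last hub and its q nodes t₁; number them (q+1)i, …, (q+1)i+q. Add an edge from exit x to the node s₁ of copy x if x ≤ qk, and to r otherwise. (For q = 1 this is the binary tree of [2].)

Copy x lies in row ⌈x/q⌉. Hence an edge from row i to another row i′ satisfies

$$\lambda i\le i'\le\lambda i+2, \tag{2}$$

and an edge from row i to r requires k < λi+1. Since λ^q ≥ 2, every route visits at most D rows.

Suppose that the two paths exist, and route as in Lemma 1. At most one exit leads to each copy. So each branch follows at most one row and then descends through at most D copies. This gives OPT ≤ (q+1)M + (q+D)g = (q+2)M.

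Suppose that they do not exist, and let the route of a hub of row 1 visit d rows. By (2), the quantity i+2q grows by a factor of at most λ from one visited row to the next. The last visited row satisfies k < λ(i+2q). Hence k < λ^d(2q+1), and so d ≥ q ln(k/(2q+1)). By (∗), the branch of this route contains a star from each visited row, so OPT ≥ Mq ln(k/(2q+1)).

Finally, n = O(kg log k) is polynomial in g, and ln n ≤ (1+1/q+o(1)) ln k as g → ∞. The ratio between the two bounds on OPT is therefore at least

$$\left(\frac{q^2}{(q+1)(q+2)}-o(1)\right)\ln n .$$

This exceeds (1−ε) ln n for large g, so an algorithm with that ratio would distinguish the two cases. Instances with bounded g can be decided directly. ■

## IV. Conclusion and Future Work

The hardness of 1-minDGS follows from one observation about a single crossing, summed over the rows of a half-grid. The reduction needs directed cycles inside the copies, because the two disjoint paths problem is polynomial in acyclic graphs [3]. It would be interesting to have an equally short proof for acyclic networks.

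## References

[1] L. Levin, M. Segal, and H. Shpungin, "Optimizing performance of ad-hoc networks under energy and scheduling constraints," in *WiOpt'10*, 2010, pp. 110–119.

[2] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," *J. ACM*, vol. 54, no. 4, 2007.

[3] S. Fortune, J. Hopcroft, and J. Wyllie, "The directed subgraph homeomorphism problem," *Theoret. Comput. Sci.*, vol. 10, pp. 111–121, 1980.

[4] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd, and M. Yannakakis, "Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems," *J. Comput. Syst. Sci.*, vol. 67, no. 3, pp. 473–496, 2003.

[5] F. B. Shepherd and A. Vetta, "The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems," *Theory of Computing*, vol. 13, no. 20, pp. 1–25, 2017.

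[6] M. J. Golin, H. Khodabande, and B. Qin, "Non-approximability and polylogarithmic approximations of the single-sink unsplittable and confluent dynamic flow problems," in *ISAAC 2017*; arXiv:1709.10307.

[7] G. Naves, N. Sonnerat, and A. Vetta, "Maximum flows on disjoint paths," in *APPROX 2010*.
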